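# Split-interval coloring polytopes of paths are universal

Claude

*Autonomous unpublished manuscript*

**Abstract.** The split-interval coloring problem assigns to each vertex of a graph at most two intervals of colors, of prescribed total length, so that adjacent vertices share no color. Delle Donne and Marenco introduced the associated polytope and derived inequalities for it from the classical interval coloring polytope. We determine how far such a description can be pushed. We prove that the integer hull of every bounded system $Az=b$, $z\ge0$ is affinely isomorphic to a face of the split-interval coloring polytope of a *path with equal demands*. The instance is computed in polynomial time, with numbers written in binary, and all ordering variables are constant on the face. Consequently, on $n$-vertex paths with equal (exponentially large) demands, linear optimization is NP-hard and the extension complexity can be $2^{\Omega(\sqrt n/\log^2n)}$. Without splitting, the same instances have extended formulations of size $O(n^3)$. We also show that a hereditary graph class admits polynomial-size extended formulations, for all demands and numbers of colors, if and only if it has bounded tree-depth.

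*Keywords:* interval coloring; polyhedral combinatorics; universality; extended formulations

## 1. Introduction

Let $G=(V,E)$ be a graph, let $d\in\mathbb Z_+^{V}$ be a vector of *demands*, and suppose that $c$ consecutive colors are available. An *interval coloring* gives each vertex $i$ an interval of $d_i$ colors, with disjoint intervals on adjacent vertices. Motivated by berth allocation, where the service of a vessel may be interrupted once, Delle Donne and Marenco [5] proposed the following relaxation.

**Definition 1** ([5]). *A* split-interval coloring *gives each vertex $i$ two non-overlapping, possibly empty, intervals of total length $d_i$, so that intervals of adjacent vertices do not overlap.*

They formulate this problem as an integer program and study its polytope $P_{SIC}(G,d,c)$. Their main tools transfer inequalities from the interval coloring polytope $P_{IC}(G,d,c)$ [13, 14], and they present several families of inequalities based on cliques and short paths. The problem contains vertex coloring, so no manageable complete description is expected for all graphs. One could still hope for such a description whenever $P_{IC}(G,d,c)$ is well understood.

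In this work we show that this hope fails already for paths in which all vertices have the same demand $D$. Coloring these instances is trivial, since $2D$ colors are necessary and sufficient, and $P_{IC}$ has a compact extended formulation. Nevertheless, every bounded integer program appears as a face of $P_{SIC}$ for such an instance, with $D$ of polynomial encoding length (Theorem 1). This holds on faces where the relative order of all conflicting intervals is fixed. For $P_{IC}$, fixing that order leaves a totally unimodular system on every graph.

We also prove that long paths are the only obstruction. On a hereditary graph class, $P_{SIC}$ has polynomial extension complexity for all $d$ and $c$ exactly when some path is excluded as a subgraph, that is, when the tree-depth is bounded (Theorems 2 and 3).

To our knowledge, the only previous hardness result for this polytope is the one inherited from vertex coloring in [5]. Our notion of universality follows De Loera and Onn [4], who represent all bounded integer programs as 3-way transportation programs. Integer programming is known to be NP-hard with two variables per inequality [12], with primal treewidth two and coefficients bounded by 2 (see [6]), and with path-like matrices and coefficients bounded by 8 [3]. Those reductions are free to design the constraint matrix and the right-hand side. Here the polytope is determined by the three integers $|V|$, $D$, and $c$, and the program must be encoded in the choice of a face.

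## 2. The split-interval coloring polytope

We recall the formulation from [5]. The graph $G'=(V',E')$ has two adjacent *twins* $i,i'$ for each $i\in V$, and all four edges between $\{i,i'\}$ and $\{j,j'\}$ for each $ij\in E$. Each $i\in V'$ receives the interval $[l_i,r_i)$, and $x_{ij}=1$ means that the interval of $i$ precedes that of $j$. A *solution* is a vector $(l,r,x)$ satisfying

$$
\begin{aligned}
(r_i-l_i)+(r_{i'}-l_{i'})&=d_i &&\forall i\in V, &&(1)\\
r_i&\le l_j+c(1-x_{ij}) &&\forall (i,j)\text{ with } ij\in E', &&(2)\\
x_{ij}+x_{ji}&=1 &&\forall ij\in E', &&(3)\\
0\le l_i\le r_i&\le c &&\forall i\in V', &&(4)\\
l,r\text{ integer},&\quad x\text{ binary}. && &&(5)
\end{aligned}
$$

The polytope $P_{SIC}(G,d,c)$ is the convex hull of the solutions. The polytope $P_{IC}(G,d,c)$ is defined in the variables $(l,x)$ by imposing (2)–(5) on $G$ instead of $G'$, with $r_i=l_i+d_i$.

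The *extension complexity* $\operatorname{xc}(P)$ is the least number of facets of a polytope having $P$ as an affine image. It does not increase when passing to a face or to an affine image. We count the empty set as a face, and we write $\mathbf 1$ for the all-ones vector. The following elementary facts serve as a point of comparison.

**Proposition 1.** *(a) For every $G$, $d$, and $c$, a face of $P_{IC}(G,d,c)$ obtained by fixing $x$ to a binary vector is described by the linear constraints of the formulation.*

*(b) If $G$ is a path on $n$ vertices and $D\ge1$, then $\operatorname{xc}(P_{IC}(G,D\mathbf 1,c))=O(n^3)$, uniformly in $D$ and $c$.*

*Proof.* With $x$ fixed, only bounds and difference constraints on $l$ remain. This system is totally unimodular, which gives (a).

At an extreme point, every $l_i$ is linked to a tight bound by a chain of tight difference constraints. In case (b) it therefore belongs to $\{jD,\ c-jD:0\le j\le n\}$. The colorings with these values are the source–sink paths of a layered digraph with $O(n^3)$ arcs, and $P_{IC}$ is a linear image of its unit flow polytope. ∎

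In the remainder of this section we develop tools for doing arithmetic along a path. Fix positive integers $\theta$ and $R$. All demands are equal to $D:=\theta R$, and we assume $c\ge 2D+R$.

**Definition 2.** *A* pattern *on a path consists of:*

- *for each edge $uw$, a linear order of $u,u',w,w'$ in which $u$ precedes $u'$ and $w$ precedes $w'$;*
- *a set of equations of the forms $l_i=0$, $l_i=r_i$, and $r_i=l_j$, the last being allowed only if $i$ precedes $j$ in one of the orders.*

*The* equations of the pattern *are these equations together with (1).*

The orders fix all the $x$-variables. Each requirement of a pattern says that an inequality among (2), (4), and $x_{ij}\le1$ is tight. Hence the convex hull of the solutions obeying a pattern is a face of $P_{SIC}$.

When listing an order, we write $i\prec j$ if $i$ precedes $j$, and $i\mid j$ if we also impose $r_i=l_j$. The *placement* of a vertex $v$ is $(l_v,r_v,l_{v'},r_{v'})$.

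**Definition 3.** *A* register *is a vertex $v$ on which the pattern imposes $l_v=r_v$. By (1), its placement has the form*
$$(\alpha,\ \alpha,\ D+\beta,\ 2D+\beta),$$
*and we say that it* holds *$(\alpha,\beta)$. A* block *is a pattern on a path whose ends are registers, called its* input *and* output. *Its* length *is its number of edges.*

Two blocks are concatenated by identifying the output of the first with the input of the second. Since non-adjacent vertices do not constrain each other, solutions of the two blocks that agree on the common register combine into a solution. A block is reversed by exchanging its input and output.

We use three basic blocks, each with input $u$ and output $w$.

- **ADD** is the path $u,f,w$, with $l_f=0$ and the orders
$$f\mid u\prec f'\mid u',\qquad f\prec w\mid f'\mid w'.$$
- **GUESS** is the path $u,f,w$, with $l_f=l_u=0$ and the orders
$$f\mid u\prec f'\mid u',\qquad f\prec w\prec f'\mid w'.$$
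- **SWAP** is the path $u,f,g,h,w$, with $l_{h'}=r_{h'}$ and the orders
$$u\mid f\mid u'\mid f',\qquad f\mid g\mid f'\mid g',\qquad h\mid g\prec g'\mid h',\qquad w\mid h\prec w'\mid h'.$$

The idea of ADD is that the two intervals of $f$ leave a gap of length $\beta$, and the empty interval moves from one end of this gap to the other.

**Lemma 1 (Register Lemma).** *The equations of each basic block force its input and output to be as in the table, and they determine all placements as affine functions of the parameters shown. For integer parameters in the stated range, these placements give a solution obeying the pattern.*

| Block | Input | Output | Range |
|---|---|---|---|
| ADD | $(\alpha,\beta)$ | $(\alpha+\beta,\beta)$ | $0\le\alpha\le D,\ 0\le\beta\le R$ |
| GUESS | $(0,\beta)$ | $(t,\beta)$ | $0\le t\le\beta\le R$ |
| SWAP | $(\alpha,\beta)$ | $(\beta,\alpha)$ | $0\le\beta\le\alpha\le R$ |

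*Proof.* In ADD, the first order gives $r_f=\alpha$ and $r_{f'}=D+\beta$. By $l_f=0$ and (1), the placement of $f$ is
$$(0,\ \alpha,\ \alpha+\beta,\ D+\beta).$$
The second order gives $r_w=\alpha+\beta$ and $l_{w'}=D+\beta$, so $w$ holds $(\alpha+\beta,\beta)$. In GUESS the same computation applies with $\alpha=0$, except that $t:=l_w$ is left free.

In SWAP, the four orders, together with (1), $l_{h'}=r_{h'}$, and $l_w=r_w$, successively give the placements
$$
\begin{aligned}
f&:\ (\alpha,\ D+\beta,\ 2D+\beta,\ 2D+\alpha),\\
g&:\ (D+\beta,\ 2D+\beta,\ 2D+\alpha,\ 2D+\alpha),\\
h&:\ (\beta,\ D+\beta,\ 2D+\alpha,\ 2D+\alpha),\\
w&:\ (\beta,\ \beta,\ D+\alpha,\ 2D+\alpha).
\end{aligned}
$$
In the stated ranges, all endpoints lie in $[0,2D+R]$, and the eight endpoints along each listed order form a nondecreasing sequence. Thus (2) and (4) hold. ∎

We call **ERASE** the reverse of GUESS. It turns $(\alpha,\beta)$ into $(0,\beta)$, and it is feasible for integers $0\le\alpha\le\beta\le R$.

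**Definition 4.** *For a positive integer $\lambda$, a* $\lambda$-multiplier *is a block whose equations force an input $(0,S)$ and the output $(0,\lambda S)$, and determine all placements as affine functions of $S$. We require these placements to give a solution obeying the pattern whenever $S$ is an integer with $0\le\lambda S\le R$.*

The concatenation of a $\lambda$-multiplier and a $\mu$-multiplier is a $\lambda\mu$-multiplier.

For coprime integers $p,q\ge0$, let $\sigma(p,q)$ be the number of steps of the subtractive Euclidean algorithm. Thus $\sigma$ is symmetric, $\sigma(0,1)=0$, and $\sigma(p,p+q)=\sigma(p,q)+1$ for $p\ge1$. For $1\le p\le q$, it equals the sum of the partial quotients of the continued fraction of $p/q$.

**Lemma 2 (Arithmetic Lemma).**

*(a) If $1\le p\le q$ are coprime, there is a $q$-multiplier of length at most $6\sigma(p,q)+2$.*

*(b) There is a block INC of constant length whose equations force an input $(0,S)$ and the output $(0,S+t)$, where $t=l_v$ for a marked vertex $v$. They determine all placements as affine functions of $(S,t)$, and the block is feasible for integers $0\le t\le S$ with $S+t\le R$.*

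*(c) There is a block START of length $2\theta+2$ with exactly one solution, whose output is $(0,R)$.*

*Proof.* (a) Impose $l_u=0$ on the input. We show by induction that $(0,S)$ can be turned into $(pS,qS)$ with $\sigma(p,q)$ copies of ADD and at most as many copies of SWAP. The pair $(p,q)=(0,1)$ is the base case.

For $p\ge1$, write $q=ap+p_0$ with $0\le p_0<p$, and first produce $(p_0S,pS)$. Then $a\ge1$ copies of ADD give $(qS,pS)$, and SWAP gives $(pS,qS)$. This completes the induction. A final ERASE yields $(0,qS)$. If $0\le qS\le R$, every block is used within its range.

(b) Concatenate GUESS, ADD, SWAP, and ERASE, and mark the output of GUESS. The registers hold
$$(0,S),\quad(t,S),\quad(S+t,S),\quad(S,S+t),\quad(0,S+t).$$

(c) Concatenate $\theta+1$ copies of ADD. Impose $l_u=0$ on the input and $r_w=l_{w'}$ on the output. The input $(0,\beta)$ becomes $((\theta+1)\beta,\beta)$, so the last equation reads $(\theta+1)\beta=D+\beta$, that is, $\beta=R$. The copies of ADD then have inputs $(jR,R)$ with $0\le j\le\theta$, which are within range. Reverse this block. ∎

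We call **HALF** the reverse of the 2-multiplier given by $p=1$, $q=2$. It turns $(0,S)$ into $(0,S/2)$. By (5), it forces $S$ to be even, and it is feasible for every even $S\in[0,R]$.

Taking $p=1$ in Lemma 2(a) gives a block whose length is exponential in $\log q$. The next lemma avoids this when only the residue of the multiplier matters. The identity (6) in its proof is a matrix form of the classical folding lemma for continued fractions, which Niederreiter [15] applied to powers of two.

**Lemma 3 (Multiplier Lemma).** *Let $k\ge2$, and let $a$ be an odd residue modulo $2^k$.*

*(a) In time polynomial in $k$ one can find $\lambda\ge2^k$ with $\lambda\equiv a\pmod{2^k}$, together with a $\lambda$-multiplier of length $O(k^2)$.*

*(b) There exists $\lambda\ge2^k$ with $\lambda\equiv a\pmod{2^k}$ that has a $\lambda$-multiplier of length $O(k\log k)$.*

*In both cases the pattern does not depend on $\theta$, $R$, or $c$, and $\log_2\lambda$ is at most its length.*

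*Proof.* (a) Let $T=\begin{pmatrix}1&1\\0&1\end{pmatrix}$, and let $p,q$ be coprime positive integers. Running the Euclidean algorithm backwards gives $(q,p)^\top=M(1,1)^\top$, where $M$ is a product of $\sigma(p,q)-1$ factors from $\{T,T^\top\}$. For $e\in\{1,2\}$, put
$$N_e:=T(T^\top)^{e-1}T=e\begin{pmatrix}1&1\\1&1\end{pmatrix}+\begin{pmatrix}0&1\\-1&0\end{pmatrix}.$$
Since $\det M=1$, we have
$$MN_eM^\top=\begin{pmatrix}eq^2&epq+1\\ epq-1&ep^2\end{pmatrix}.\tag{6}$$
The second column is thus obtained from $(0,1)^\top$ by at most $2\sigma(p,q)+1$ multiplications by $T$ or $T^\top$. Each of them preserves coprimality and increases $\sigma$ by at most one. Hence
$$\sigma(ep^2,\ epq+1)\le2\sigma(p,q)+1.\tag{7}$$

Define $q_0=1$ and
$$q_{2j}=2^jq_j+1\quad(j\ge1),\qquad q_{2j+1}=2^{j+1}q_j+1\quad(j\ge0).$$
By induction, $q_j$ is odd and $q_j\ge2^j$. Put $\sigma_j:=\sigma(2^j,q_j)$. Then $\sigma_0=1$, and (7) gives $\sigma_j\le2\sigma_{\lfloor j/2\rfloor}+1$. Hence $\sigma_j\le4j-1$ for $j\ge1$. By Lemma 2(a), for $j\ge1$ the number $\mu_j:=q_{2j}$ has a multiplier of length $O(j)$. Moreover,
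$$\mu_j\equiv1+2^j\pmod{2^{j+1}}.$$

Start with $\lambda=\mu_k>2^k$, which agrees with $a$ modulo 2. For $j=1,\dots,k-1$ in turn, multiply $\lambda$ by $\mu_j$ if $\lambda\not\equiv a\pmod{2^{j+1}}$. As $\lambda$ is odd, this adds $2^j$ modulo $2^{j+1}$ and so corrects the next binary digit. The concatenation of the multipliers used has length $O(k^2)$.

(b) Take $\lambda\equiv a\pmod{2^k}$ in $[2^k,2^{k+1})$. For every integer $\lambda\ge3$ there is a reduced fraction $p/\lambda\in(0,1)$ whose partial quotients sum to $O(\log\lambda\log\log\lambda)$. This result is due to Rukavishnikova; see [1, Corollary 2]. Apply Lemma 2(a) to this fraction.

Finally, in these multipliers each ADD at most doubles the larger entry of a register, and the other blocks do not increase it. This gives the bound on $\log_2\lambda$. ∎

## 3. Faces and extended formulations

We now combine the lemmas of the previous section into the main result. Recall that a path with at least one edge and all demands equal to $D$ needs exactly $2D$ colors. The parameter $\theta$ allows $c$ to be within any fixed factor of this minimum, and there is no upper bound on $c$.

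**Theorem 1.** *Fix an integer $\theta\ge1$. Let $A\in\mathbb Z^{s\times m}$ and $b\in\mathbb Z^s$ be such that $\{z\in\mathbb R^m_+:Az=b\}$ is bounded, and let*
$$Q=\operatorname{conv}\{z\in\mathbb Z_+^m:Az=b\}.$$
*In polynomial time one can compute a path $G$, vertices $v_1,\dots,v_m$ of $G$, and an integer $D$ in binary, with the following property. For every integer $c\ge(2+1/\theta)D$, the polytope $P_{SIC}(G,D\mathbf 1,c)$ has a face $F$ such that:*

*(i) all the $x$-variables are constant on $F$;*

*(ii) the projection $(l,r,x)\mapsto(l_{v_1},\dots,l_{v_m})$ is a bijection from $F$ onto $Q$, and also between their integer points.*

*Proof.* **Step 1: reduction to one congruence.** By linear programming, compute an odd positive integer $U$ that bounds $\mathbf 1^\top z$ on the given polyhedron. Add a slack variable for this bound, with a zero column in $A$. Deleting the slack coordinate is a bijection that preserves integrality in both directions. Hence, after renaming $m$, it suffices to represent the convex hull of
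$$Z=\{z\in\mathbb Z^m_+:Az=b,\ \mathbf 1^\top z=U\}.$$

We aggregate the equations by the usual positional encoding. Let $B$ be the least power of two exceeding $U(1+\max|A_{ji}|)+\max|b_j|$, and define $k$ by $2^k=B^{s+1}$. The integers
$$a_0=-U-\sum_{j=1}^sB^jb_j,\qquad a_i=1+\sum_{j=1}^sB^jA_{ji}\quad(1\le i\le m)$$
are odd. Consider the congruence
$$a_0+\sum_{i=1}^ma_iz_i\;=\;(\mathbf 1^\top z-U)+\sum_{j=1}^sB^j(Az-b)_j\;\equiv\;0\pmod{2^k}.\tag{8}$$
Every $z\in Z$ satisfies (8).

Conversely, let $z\in\mathbb Z_+^m$ satisfy (8). Then $\mathbf 1^\top z\equiv U\pmod B$ and $0<U<B$, so $\mathbf 1^\top z\ge U$. If equality holds, then $|(Az-b)_j|<B$ for every $j$, and reducing (8) modulo $B^2,\dots,B^{s+1}$ in turn gives $Az=b$. We have shown:

> (∗) Every $z\in\mathbb Z^m_+$ satisfying (8) has $\mathbf 1^\top z\ge U$, with equality if and only if $z\in Z$.

**Step 2: the pattern.** For $i=1,\dots,m$, use Lemma 3(a) to obtain $\lambda_i\ge2^k$ with
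$$a_i\lambda_i\equiv a_{i-1}\pmod{2^k},$$
together with a $\lambda_i$-multiplier $\mathrm{MULT}_i$. Let $R=2^K$ be the least power of two that is at least $\prod_{i=1}^m(2\lambda_i)$, and let $D=\theta R$. The hypothesis on $c$ is then $c\ge2D+R$.

Let $G$ be the path carrying the concatenation
$$\mathrm{START},\ \underbrace{\mathrm{HALF},\dots,\mathrm{HALF}}_{K},\ \mathrm{MULT}_1,\ \mathrm{INC},\ \dots,\ \mathrm{MULT}_m,\ \mathrm{INC},\ \underbrace{\mathrm{HALF},\dots,\mathrm{HALF}}_{k},$$
and let $v_i$ be the marked vertex of the $i$-th copy of INC. By Lemma 3, $K$ is at most $m$ plus the total length of the multipliers. Thus $G$ has $O(mk^2)$ vertices, and the construction takes polynomial time. Let $F_0$ be the face defined by this pattern.

**Step 3: solutions in $F_0$ satisfy the congruence.** Take a solution in $F_0$ and put $z_i=l_{v_i}\in\mathbb Z_+$. After START and the first $K$ copies of HALF, the register holds $(0,1)$. After the $i$-th copy of INC it holds $(0,S_i)$, where
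$$S_0=1,\qquad S_i=\lambda_iS_{i-1}+z_i.\tag{9}$$
Since $a_iS_i\equiv a_{i-1}S_{i-1}+a_iz_i\pmod{2^k}$, we obtain
$$a_mS_m\equiv a_0+\sum_{i=1}^ma_iz_i\pmod{2^k}.\tag{10}$$
The last $k$ blocks force $2^k$ to divide $S_m$, so $z$ satisfies (8). By Lemmas 1 and 2, the entire solution equals $\Phi(z)$ for one fixed affine map $\Phi$.

It follows from (∗) that $\sum_il_{v_i}\ge U$ is valid for $F_0$. Let $F$ be the face of $F_0$ on which equality holds. Then $F$ is a face of $P_{SIC}(G,D\mathbf 1,c)$ satisfying (i), and all its solutions belong to $\Phi(Z)$.

**Step 4: every point of $Z$ occurs.** Let $z\in Z$, and define $S_i$ by (9). We have $0\le z_i\le U<\lambda_i\le\lambda_iS_{i-1}$. Therefore $S_i\le2\lambda_iS_{i-1}$, and $S_i\le R$ for all $i$. Hence every multiplier and every copy of INC is used within its range. By (8), (10), and the fact that $a_m$ is odd, $2^k$ divides $S_m$, so the last $k$ blocks are feasible too. Thus $\Phi(z)$ is a solution in $F$.

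We conclude that $F=\Phi(\operatorname{conv}Z)$, and the projection in (ii) is the inverse of $\Phi$. The integer points of $F$ are solutions, so they form the set $\Phi(Z)$. The integer points of $\operatorname{conv}Z$ form the set $Z$. This proves (ii). ∎

The theorem exposes a limitation of arguments based only on packing intervals. Once $x$ is fixed, the linear relaxation consists exactly of the colorings with real endpoints. An inequality that remains valid for real endpoints, such as the clique inequality of [5, Theorem 1], therefore cuts off nothing there. For $P_{IC}$ nothing needs to be cut off, by Proposition 1(a). For $P_{SIC}$, what remains is as general as integer programming.

**Corollary 1.** *Linear optimization over $P_{SIC}(G,D\mathbf 1,3D)$ is NP-hard when $G$ is a path and $D$ is given in binary, even if the values of all the $x$-variables are prescribed.*

*Proof.* Deciding whether $Q\ne\emptyset$ is NP-hard, as this includes 0/1 programming. Apply the construction with $\theta=1$. Let $\psi$ be the sum of the slacks of the inequalities that the pattern makes tight. On solutions, $\psi$ is a nonnegative integer that vanishes exactly on $F_0$. With the notation of the proof above, a solution satisfies
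$$(U+1)\psi+\sum_{i=1}^m l_{v_i}\le U$$
if and only if it belongs to $F$. Minimizing the left-hand side thus decides whether $Q\neq\emptyset$. The same is true with $x$ fixed as in the pattern. ∎

By the theorem of Karp and Papadimitriou [10], it follows that unless NP = coNP, these polytopes cannot be described by a family of polynomial-size inequalities whose membership problem is in NP. The next consequence needs no complexity assumption, and should be compared with Proposition 1(b).

**Corollary 2.** *For infinitely many $n$ there is $D\le2^n$ such that the $n$-vertex path $G$ satisfies*
$$\operatorname{xc}(P_{SIC}(G,D\mathbf 1,c))\ge2^{\Omega(\sqrt n/\log^2n)}\qquad\text{for all }c\ge3D.$$

*Proof.* Göös, Jain, and Watson [8, Theorem 1 and the remark following it] give an infinite family of bounded-degree graphs $H$, on $\nu$ vertices, whose stable set polytopes have extension complexity $2^{\Omega(\nu/\log\nu)}$.

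Write the constraints $z_i\le1$ for $i\in V(H)$ and $z_i+z_j\le1$ for $ij\in E(H)$ as equations with slack variables. In the proof of Theorem 1 we can then take $m,s,U=O(\nu)$, so $k=O(\nu\log\nu)$. Take $\theta=1$, and use Lemma 3(b) in place of Lemma 3(a). The resulting path has $n$ vertices, where
$$\nu\le n=O(mk\log k)=O(\nu^2\log^2\nu),$$
and $D=2^K\le2^n$. The face $F$ projects onto the stable set polytope of $H$, and $\nu/\log\nu=\Omega(\sqrt n/\log^2n)$. ∎

We now show that long paths are necessary for these phenomena. The *height* of a rooted forest is the largest number of nodes on a root-to-leaf path. The *tree-depth* of $G$ is the least height of a rooted forest on $V$ in which every edge of $G$ joins a node to one of its ancestors.

It is known that tree-depth bounds the entries of the elementary integer kernel vectors of a matrix with bounded coefficients (see [6]). We also need to bound the number of constraints that determine a single coordinate. The following lemma gives both facts.

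**Lemma 4 (Circuit Lemma).** *Let the columns of a matrix be the nodes of a rooted forest of height at most $t$, and suppose that the support of each row lies on a root-to-leaf path. Then every minimal linearly dependent set of rows has at most $2^t$ elements.*

*Proof.* We use induction on $t$. If $t=0$, every row is dependent by itself. Otherwise, let $C$ be a minimal dependent set with $|C|\ge2$. By minimality, its rows are supported in a single tree, and their linear dependencies form a line spanned by a vector of full support.

Delete the column of the root of that tree. The space of dependencies now has dimension at most two. Like every subspace, it has a basis of vectors of minimal support, and these supports must cover $C$. By induction, each has size at most $2^{t-1}$. ∎

**Theorem 2.** *Fix $\tau\ge1$. If $G$ has $n$ vertices and tree-depth at most $\tau$, then, for all $d$ and $c$,*
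$$\operatorname{xc}(P_{SIC}(G,d,c))=O_\tau\big(n^{1+4\tau16^\tau}\big).$$
*Such an extended formulation can be computed in polynomial time, with $d$ and $c$ given in binary.*

*Proof.* Fix a forest witnessing the tree-depth. For fixed $\tau$, it can be found in polynomial time by trying all roots recursively. Put $N=16^\tau$, $\Delta=2^N$, and $\Gamma=\Delta\cdot\Delta!$. We first show that the interval endpoints at extreme points take only polynomially many values.

Let $(y,x)$ be an extreme point, where $y=(l,r)$. With $x$ fixed, write (1), (2), and (4) as a system of inequalities in $y$. Each row has at most four nonzero entries, all equal to $\pm1$, and each right-hand side belongs to
$$\mathcal B=\{0,c\}\cup\{\pm d_i:i\in V\}.$$
Replacing each node of the forest by a chain of its four variables shows that Lemma 4 applies with $t=4\tau$. It still applies after unit rows are added.

Let $M$ be any matrix of full column rank formed by rows of the system and unit rows. For a unit vector $e_j$, a minimal set of rows of $M$ spanning $e_j^\top$ has fewer than $N$ elements, by Lemma 4. Cramer's rule and Hadamard's inequality then give
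$$\delta e_j^\top=\gamma^\top M,\tag{11}$$
where $\delta\in\{1,\dots,\Delta\}$ and $\gamma$ is an integer vector with fewer than $N$ nonzero entries, each of absolute value at most $\Delta$.

Let $M_0$ consist of the rows whose slack at $y$ is less than $4\Gamma$. We claim that $M_0$ has full column rank. Otherwise, add unit rows until the kernel is a line, spanned by a vector $g$ with some entry $g_{j_0}=1$. Add the row $e_{j_0}^\top$ as well, and multiply (11) by $g$. This shows that each $g_j$ is a fraction whose numerator and denominator have absolute value at most $\Delta$. Hence $\bar g=\Delta!\,g$ is a nonzero integer vector with $M_0\bar g=0$ and $\|\bar g\|_\infty\le\Gamma$. Both $(y+\bar g,x)$ and $(y-\bar g,x)$ are then solutions, a contradiction.

Now apply (11) to $M_0$ and multiply by $y$. Each $y_j$ has the form
$$\frac{\gamma_1\beta_1+\dots+\gamma_N\beta_N+\eta}{\delta},$$
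where $\beta_i\in\mathcal B$ and the integers $\gamma_i,\delta,\eta$ satisfy $|\gamma_i|\le\Delta$, $1\le\delta\le\Delta$, and $|\eta|\le4\Gamma N\Delta$. Let $\Lambda$ be the set of integers in $[0,c]$ of this form. It has $O_\tau(n^N)$ elements and does not depend on the extreme point. Therefore $P_{SIC}(G,d,c)$ is the convex hull of the solutions with all endpoints in $\Lambda$.

We finish with the standard formulation by consistent marginals (cf. [11]). For $v\in V$, let $\mathcal S_v$ be the set of solutions with endpoints in $\Lambda$ for the subgraph induced by $v$ and its ancestors. Then $|\mathcal S_v|=O_\tau(|\Lambda|^{4\tau})$. Introduce a probability vector on each $\mathcal S_v$, and require the vector of each non-root node to have the vector of its parent as a marginal. Express each coordinate of $(l,r,x)$ as its expectation at a node where it is defined.

Every solution with endpoints in $\Lambda$ gives a feasible point of this system. Conversely, given a feasible point, sample from the roots downwards, conditioning at each node on the values chosen for its ancestors. Each constraint involves only one root-to-leaf path, so the result is a random solution with the prescribed expectations. The system is thus an extended formulation with $\sum_v|\mathcal S_v|$ inequalities. ∎

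A graph class is *hereditary* if it is closed under taking induced subgraphs. The preceding results lead to a classification of all such classes.

**Theorem 3.** *Let $\mathcal G$ be a hereditary class of graphs, and let $d$ and $c$ be given in binary.*

*(a) If $\mathcal G$ has bounded tree-depth, then $\operatorname{xc}(P_{SIC}(G,d,c))$ is bounded by a polynomial in $|V|$ for all $G\in\mathcal G$, $d$, and $c$. Linear optimization over these polytopes takes polynomial time.*

*(b) Otherwise, linear optimization is NP-hard, and for infinitely many $n$ some $n$-vertex graph in $\mathcal G$ has a polytope with extension complexity $2^{\Omega(\sqrt n/\log^2n)}$. Both statements hold with equal demands.*

*Proof.* Part (a) follows from Theorem 2.

For (b), a depth-first search forest shows that graphs of large tree-depth contain long paths. For every $t$, a graph with a sufficiently long path contains a $t$-vertex path, $K_t$, or $K_{t,t}$ as an induced subgraph ([7]; see [2, Theorem 2]). Hence $\mathcal G$ contains all paths, all complete graphs, or all complete bipartite graphs. In the first case we apply Corollaries 1 and 2.

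For the other cases we adapt Karp's reduction to the feedback arc set problem [9]. Let $H$ be a graph on $\{1,\dots,\nu\}$. Let $G$ be $K_{2\nu}$ or $K_{\nu,\nu}$, with vertices $u_1,\dots,u_\nu,w_1,\dots,w_\nu$ and all edges $u_iw_j$ present. Take $d=\mathbf 1$ and $c\ge2\nu$. Consider the face defined by
$$l_{v'}=r_{v'}\quad(v\in V),\qquad x_{u_iw_j}=x_{u_jw_i}=1\quad(ij\in E(H)),$$
and put $z_i=x_{w_iu_i}$.

If $z_i=z_j=1$ for an edge $ij$ of $H$, we get the cycle $w_i\prec u_i\prec w_j\prec u_j\prec w_i$ of unit intervals, which is impossible. Conversely, let $I$ be a stable set of $H$. Put all primed intervals first, as empty intervals at position 0. Then give distinct colors to the unprimed vertices, in the order
$$\{u_i:i\notin I\},\quad\{w_i:i\in I\},\quad\{u_i:i\in I\},\quad\{w_i:i\notin I\}.$$
This is a solution in the face, and $z$ is the incidence vector of $I$.

The face therefore projects onto the stable set polytope of $H$. The lower bound follows from [8], and NP-hardness follows by penalizing the slacks as in Corollary 1. ∎

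## 4. Concluding remarks

Allowing one interruption per vertex turns an easy family of interval coloring polytopes into a universal one. The faces in Theorem 1 satisfy $x_{ii'}=1$ for all $i$, so the theorem also holds after adding the symmetry-breaking constraints $r_i\le l_{i'}$ suggested in [5].

The lower bounds on paths have three limitations. First, they concern the polytope and general linear objectives, and not the minimum number of colors. Second, they need large numbers: a layered digraph on all placements gives an extended formulation of size $O(nc^6)$ for any $n$-vertex path. Third, the construction uses the positions of empty intervals, which are variables in the formulation of [5]. It would be interesting to know what happens in formulations that do not record these positions.

We do not know the optimal exponent in Corollary 2. Its proof uses [8] as a black box, so a bound of $2^{\Omega(\nu)}$ for stable set polytopes of bounded-degree graphs (see the recent preprint [16]) would remove one logarithmic factor. Going beyond $\sqrt n$ by this route would require a shorter encoding of integer programs along a path.

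## References

[1] Aistleitner, C., Borda, B., Hauke, M., 2022. On the distribution of partial quotients of reduced fractions with fixed denominator. arXiv:2210.14095.

[2] Atminas, A., Lozin, V.V., Razgon, I., 2014. Graphs without large bicliques and well-quasi-orderability by the induced subgraph relation. arXiv:1410.3260.

[3] Briański, M., Lassota, A., Pekárková, K., Pilipczuk, M., Reuter, J., 2025. On integer programs that look like paths. arXiv:2510.22430.

[4] De Loera, J.A., Onn, S., 2006. All linear and integer programs are slim 3-way transportation programs. SIAM Journal on Optimization 17, 806–821.

[5] Delle Donne, D., Marenco, J., 2025. A first exploration of the split-interval coloring polytope. Procedia Computer Science 273, 38–45.

[6] Eisenbrand, F., Hunkenschröder, C., Klein, K.-M., Koutecký, M., Levin, A., Onn, S., 2019. An algorithmic theory of integer programming. arXiv:1904.01361.

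[7] Galvin, F., Rival, I., Sands, B., 1982. A Ramsey-type theorem for traceable graphs. Journal of Combinatorial Theory, Series B 33, 7–16.

[8] Göös, M., Jain, R., Watson, T., 2018. Extension complexity of independent set polytopes. SIAM Journal on Computing 47, 241–269. arXiv:1604.07062.

[9] Karp, R.M., 1972. Reducibility among combinatorial problems, in: Complexity of Computer Computations, Plenum Press, pp. 85–103.

[10] Karp, R.M., Papadimitriou, C.H., 1982. On linear characterizations of combinatorial optimization problems. SIAM Journal on Computing 11, 620–632.

[11] Kolman, P., Koutecký, M., 2015. Extended formulation for CSP that is compact for instances of bounded treewidth. Electronic Journal of Combinatorics 22, P4.30.

[12] Lagarias, J.C., 1985. The computational complexity of simultaneous Diophantine approximation problems. SIAM Journal on Computing 14, 196–209.

[13] Marenco, J., Wagler, A., 2006. On the combinatorial structure of chromatic scheduling polytopes. Discrete Applied Mathematics 154, 1865–1876.

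[14] Marenco, J., Wagler, A., 2007. Chromatic scheduling polytopes coming from the bandwidth allocation problem in point-to-multipoint radio access systems. Annals of Operations Research 150, 159–175.

[15] Niederreiter, H., 1986. Dyadic fractions with small partial quotients. Monatshefte für Mathematik 101, 309–315.

[16] Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence, 2026. Preprint, arXiv:2612.35578.
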